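# Comparing without ranking in iterated belief revision

Claude

*Autonomous unpublished manuscript*

## Abstract

A doxastic state orders the propositional models by plausibility. Liberatore compared four ways of storing it and proved histories of lexicographic revisions the most compact. He mentioned a fifth without analysing it: a single formula that compares two models. This article adds it to the hierarchy. Every lexicographic history becomes such a formula with a linear increase in size. The converse translation is superpolynomial unless propositional logic has Craig interpolants of polynomial size, which would give polynomial-size formulae to all of NP ∩ coNP. At bounded depth no assumption is needed: some comparing formulae of depth three and size $O(n^2)$ require histories of size $2^{\Omega(n^{1/(h+2)})}$ at every fixed depth $h$. At unrestricted depth, an unconditional separation would prove a superpolynomial formula lower bound for NP. Indeed, a translation in polynomial time with advice exists if and only if NP has polynomial-size formulae.

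## 1 Introduction

The kitchen light does not turn on. The bulb may be burnt out. A fuse may be blown. The whole street may be dark. Asked whether the bulb is more likely than the fuse, anyone answers at once. Asked how implausible the fuse is, as a number, few do.

Mathematically, the two abilities are the same. Finitely many scenarios that are consistently compared can also be numbered. Yet the scenarios are exponentially many, so an agent must store a rule rather than a table. A short rule for comparing need not give a short rule for numbering.

Iterated belief revision depends on such a rule, since the plausibility order, or doxastic state, decides what is believed after the next revision. Liberatore [Lib23] compared four representations of this order. The explicit list of comparisons is the least compact. Lists of levels and histories of natural revisions come next, and are polynomially equivalent. Histories of lexicographic revisions are strictly more compact than all three.

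A lexicographic history is a rule for numbering, in which each revising formula supplies one binary digit. The conclusions of [Lib23] mention a rule for comparing: one formula that takes two models and tells whether the first is at least as plausible as the second. It is called the *pairwise* representation here. The results about it are the following.

- **It is at least as compact as the others.** Lexicographic histories translate into it with a linear increase in size (Theorem 2).

- **It is strictly more compact unless interpolants are always small.** Every propositional entailment yields a pairwise order of linear size whose smallest lexicographic history has, up to a polynomial, the size of the entailment plus that of its smallest interpolant (Theorem 1). One problem in NP ∩ coNP without polynomial-size formulae therefore separates the two representations (Theorem 3). That problem could even be in P.

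- **At bounded depth it is strictly more compact, unconditionally.** Pairwise formulae of depth three beat histories of every constant depth (Theorem 4). Depth two does not suffice (Theorem 5).

- **Efficient translation is characterized exactly.** Pairwise orders translate into lexicographic histories in polynomial time with advice if and only if NP has polynomial-size formulae (Theorem 6). Removing the assumption from Theorem 3 would thus prove that NP has none.

$$
\text{explicit}\longrightarrow
(\text{level}\leftrightarrow\text{natural})\longrightarrow
(\text{lexicographic}\leftrightarrow\text{weighted})\longrightarrow
\text{pairwise}
$$

*Figure 1. Translations of polynomial size. The first two one-way arrows are strict [Lib23]. The last is strict unless interpolants have polynomial size.*

Section 2 defines the representations. Section 3 builds an order whose classes are easy to compare and as hard to number as an interpolant is to write. Section 4 derives the comparison. Sections 5 and 6 discuss earlier work and what remains open. Proofs are in Appendix A.

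## 2 Definitions

A doxastic state is a connected preorder $\le$ on the models of a finite alphabet $Z$. Its strict part is $<$ and its equivalence is $\equiv$. Its *classes* are those of $\equiv$.

Formulae are trees. Their leaves are literals or constants, and their inner nodes are conjunctions or disjunctions of two or more arguments. The *size* $|G|$ is the number of leaves. The *depth* is the largest number of connectives on a path from the root. Negations are pushed to the leaves, which changes neither measure. The size of a sequence of formulae is the sum of their sizes, and its depth is the maximum of their depths.

The languages with polynomial-size formulae form the class NC¹/poly. Those with polynomial-size circuits form P/poly. Two standard facts are used [Vol99]: the function "at least $\theta$ of $r$ inputs are true" has formulae of size polynomial in $r$, and each bit of the sum of $r$ numbers of $l$ bits has formulae of size polynomial in $r$ and $l$.

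### 2.1 The lexicographic order

As in [Lib23], the most recent revision is listed first.

**Definition 1.** The *key* of a model $I$ in $S=[S_1,\dots,S_m]$ is the string whose $i$-th bit is $0$ if $I\models S_i$ and $1$ otherwise. The *lexicographic order* $S$ has $I\le_S J$ if the key of $I$ is at most the key of $J$.

Strings are compared as binary numbers, with the first bit most significant.

### 2.2 The weighted order

**Definition 2.** A *weighted order* is given by a list of formulae with nonnegative integer weights, whose binary digits count towards its size. It has $I\le J$ if the total weight of the formulae false in $I$ is at most that of the formulae false in $J$.

Keys and total weights are examples of *rankings*: functions $\kappa$ from models to natural numbers such that $I\le J$ if and only if $\kappa(I)\le\kappa(J)$.

### 2.3 The pairwise order

Let $Z'$ be a copy of $Z$, and let $G'$ be the copy over $Z'$ of a formula $G$. For a formula $C$ over $Z\cup Z'$, the value $C(I,J)$ results from evaluating $Z$ by $I$ and $Z'$ by $J$.

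**Definition 3.** A formula $C$ is a *pairwise order* if the relation $I\le_C J$ defined by $C(I,J)$ is a connected preorder.

One formula can compare keys and leave the ties to another formula.

**Lemma 1.** *Let $S=[S_1,\dots,S_m]$ have size $s$, and let $D$ be a formula over $Z\cup Z'$. There is a formula $\langle S;D\rangle$ of size $4s+|D|$ that is true on $(I,J)$ exactly when either $I<_S J$, or $I\equiv_S J$ and $D(I,J)$. It is equivalent to*

$$
\bigvee_{i=1}^m (B_{i-1}\wedge S_i\wedge\neg S_i')\ \vee\ (B_m\wedge D),
\qquad\text{where } B_i=\bigwedge_{j\le i}(S_j\vee\neg S_j'). \tag{1}
$$

### 2.4 Translations

Two representations are *equivalent* if they define the same order over the same alphabet. One kind translates into another *in polynomial space* if every representation of the first kind has an equivalent of the second, of size polynomial in its own size and in the number of variables. Following [Lib23], this only bounds the size of the result. The second kind is *strictly more compact* if the converse fails.

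A translation is *in polynomial time with advice* if a polynomial-time algorithm computes it with the help of a polynomially long string that depends only on the length of the input. The output may be arbitrary when the input is not a connected preorder.

### 2.5 Interpolants

Let $F=(F_0,F_1)$ be a pair of formulae over disjoint sets of variables $X$ and $Y$. Its size is $|F_0|+|F_1|+|X|+|Y|$. A *$b$-witness* of an assignment $a$ to $X$ is an assignment $y$ to $Y$ that makes $F_b(a,y)$ true.

**Definition 4.** The pair $F$ is *exclusive* if no assignment has both a $0$-witness and a $1$-witness. An *interpolant* of $F$ is a formula over $X$ that is true on the assignments with a $1$-witness and false on those with a $0$-witness.

Exclusivity means $F_1(X,Y)\models\neg F_0(X,Y')$, and the interpolants are the Craig interpolants of this entailment. Every propositional entailment can be put in this form. *Interpolants have polynomial size* if a single polynomial in the size of the pair bounds the smallest interpolant of every exclusive pair.

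## 3 Classes

The separation in [Lib23] counts classes: a short list of levels has few, while a short lexicographic history may have exponentially many. Counting cannot go further, because $n$ lexicographic revisions already put each model of $n$ variables in a class of its own. A lower bound for lexicographic orders must come from the way the classes are arranged.

The order below is divided into blocks of at most four classes. Two models of a block are compared by looking at their labels. The difficulty is that a model does not show which other labels occur in its block.

### 3.1 Fifteen labels

The *labels* are the integers modulo $15$. There is an *arc* $u\to v$ if $v-u\in\{1,2,4,8\}$ modulo $15$. Two distinct labels *conflict* if no arc joins them in either direction. A *triangle* is a triple $(u,w,v)$ with $u\to w\to v$ and $u\to v$.

**Lemma 2.**

1. *A set of labels without conflicts has at most three elements, and $\to$ is a strict linear order on it.*
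2. *For every arc $u\to v$ there is a triangle $(u,w,v)$.*

Compatible labels are therefore linearly ordered, and yet between any two of them there is room for a third.

### 3.2 From exclusive pairs to pairwise orders

Let $F$ be a pair of formulae. The alphabet of the order contains a copy $X_c,Y_c$ of $X,Y$ for each label $c$, and four further variables. The *label* of a model is the binary value of these four variables modulo $15$. Its *block* is the tuple $\bar a=(a_0,\dots,a_{14})$ of its values on $X_0,\dots,X_{14}$.

A model with label $v$ is *certified* if it satisfies

$$
V_v=F_1(X_v,Y_v)\wedge\bigwedge_{c\text{ conflicts with }v}F_0(X_c,Y_c).
$$

It carries evidence for its own label and against the conflicting ones. It needs no evidence about the remaining labels.

For each of the sixteen assignments $\lambda$ to the label variables, let $v(\lambda)$ be its label and $\gamma_\lambda$ the clause on these variables that only $\lambda$ falsifies. Certification is expressed by

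$$
V=\bigwedge_\lambda\big(\gamma_\lambda\vee V_{v(\lambda)}\big).
$$

Let $R$ be a fixed CNF saying that the labels $u,v$ of the two compared models satisfy $u=v$ or $u\to v$. Let $\bar X$ list the variables of $X_0,\dots,X_{14}$. Define

$$
D=\neg V'\vee(V\wedge R),\qquad C_F=\langle\bar X;D\rangle .
$$

Different blocks are compared lexicographically. Within a block, the certified models are compared by their labels, and the others form a last class.

**Lemma 3.** *If no component of $\bar a$ has both a $0$-witness and a $1$-witness, then $D$ defines a connected preorder with at most four classes on the models of block $\bar a$. If $F$ is exclusive and has size $n$, then $C_F$ is a pairwise order of size $O(n)$.*

### 3.3 From keys to interpolants

Two keys must leave room for whatever lies between them. On average, the length of their common prefix then reveals something about a third label, even if neither model has evidence about it. The next definition isolates what this argument needs.

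Let $A_0,A_1\subseteq\{0,1\}^n$ be disjoint and nonempty, and let $A=A_0\cup A_1$. The *support* of $\bar a\in A^{15}$ is $\{c: a_c\in A_1\}$. Replacing its component $c$ by $a$ gives the tuple $\bar a[c:=a]$.

**Definition 5.** A *key system* of length $m$ for $A_0,A_1$ assigns a string $K_v(\bar a)\in\{0,1\}^m$ to each label $v$ and each $\bar a\in A^{15}$, so that

$$
K_u(\bar a)<K_w(\bar a)<K_v(\bar a)
$$

whenever $(u,w,v)$ is a triangle and $\bar a$ has support $\{u,w,v\}$.

A *test* of the system is a Boolean function on $A$ of the form

$$
a\ \mapsto\ \big[\,K_p(\bar a[c:=a])\text{ and }K_q(\bar a[c:=a])\text{ agree on their first }t\text{ bits}\,\big],
$$

or the negation of such a function. Here $\bar a\in A^{15}$ and $1\le t\le m$ are fixed, and $p,q,c$ are the three labels of a triangle in any order.

Some test always tells $A_1$ from $A_0$ a little better than chance.

**Lemma 4.** *For every key system of length $m$ and all distributions $\mu_0$ on $A_0$ and $\mu_1$ on $A_1$, some test $\tau$ satisfies*

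$$
\Pr_{\mu_1}[\tau=1]-\Pr_{\mu_0}[\tau=1]\ge \frac1{4m}.
$$

Since this holds for all distributions, a vote among tests separates the two sets without error.

**Lemma 5.** *For every key system of length $m$, there are a list of $32m^2(n+1)$ tests and a number $\theta$ such that at least $\theta$ of the tests are true on each element of $A_1$, and fewer than $\theta$ on each element of $A_0$.*

A lexicographic order $S$ *respects* $C_F$ if $I<_{C_F}J$ implies $I<_S J$. This is weaker than equivalence, since ties may be broken at will.

**Lemma 6.** *Let $F$ be exclusive, and let $A_b$ be the set of assignments with a $b$-witness. Suppose that $A_0$ and $A_1$ are nonempty, and that a lexicographic order of size $s$ and depth $h$ respects $C_F$. Then $A_0,A_1$ have a key system of length at most $s$ whose tests are computed by formulae over $X$ of size at most $4s$ and depth at most $h+2$.*

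The vote is therefore a short interpolant. Conversely, an interpolant identifies the labels that may occur in a block, which is enough to number them.

**Theorem 1.** *Let $F$ be an exclusive pair of size $n$.*

1. *If a lexicographic order of size $s$ respects $C_F$, then $F$ has an interpolant of size polynomial in $n$ and $s$.*
2. *If $F$ has an interpolant of size $k$, then $C_F$ is equivalent to a lexicographic order of size $O(n+k)$.*

*The polynomial and the constant do not depend on $F$.*

## 4 Comparison

### 4.1 Expressivity

Lexicographic orders represent all connected preorders [Lib23]. By the translations below, so do weighted and pairwise orders. Only size can distinguish them.

### 4.2 Compactness

Weights give no advantage over lexicographic revisions, because the digits of a sum are themselves short formulae.

**Lemma 7.** *Weighted and lexicographic orders translate into each other in polynomial space.*

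Both translate into pairwise orders. By [Lib23], so do the explicit, level and natural orders.

**Theorem 2.** *A lexicographic order of size $s\ge1$ and depth $h$ is equivalent to a pairwise order of size $4s+1$. It is also equivalent to one of size $O(s^2)$ and depth at most $h+3$. Both are computed in polynomial time.*

### 4.3 From pairwise to lexicographic orders

#### 4.3.1 Unrestricted formulae

A short history for every pairwise order would give a short interpolant for every entailment.

**Theorem 3.** *If pairwise orders translate into lexicographic orders in polynomial space, then interpolants have polynomial size, and both* NP ∩ coNP *and* P/poly *are contained in* NC¹/poly. *If any of these three consequences is false, pairwise orders are strictly more compact than explicit, level, natural, lexicographic and weighted orders.*

Under a stronger assumption, the same holds against every efficient way of numbering the models.

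**Corollary 1.** *Unless* NP ∩ coNP ⊆ P/poly, *some family of pairwise orders of polynomial size has no rankings whose binary digits are output by circuits of polynomial size.*

#### 4.3.2 Formulae of bounded depth

Revising formulae are often shallow, for example sets of clauses. For such formulae the separation is unconditional.

**Theorem 4.** *There are pairwise orders $C_n$ of depth at most three and size $O(n^2)$ such that, for every fixed $h$, all lexicographic orders of depth at most $h$ equivalent to $C_n$ have size $2^{\Omega(n^{1/(h+2)})}$.*

Together with Theorem 2, this makes pairwise orders of constant depth strictly more compact than lexicographic orders of constant depth. Three is the least depth at which such orders exist.

**Theorem 5.** *A pairwise order of depth at most two and size $s$ has at most $s+1$ classes. It is equivalent to a lexicographic order of depth at most two and size at most $s(s+1)$.*

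#### 4.3.3 Computing the translation

A key can be obtained by binary search: compare the model with an approximate median, record the outcome, and continue on its side. If NP has short formulae, so does each digit of this key. Section 3 shows that an efficient translation needs this assumption.

**Theorem 6.** *Pairwise orders translate into lexicographic orders in polynomial time with advice if and only if* NP ⊆ NC¹/poly. *Such a translation for the orders with at most four classes already implies* NP ⊆ P/poly.

The latter inclusion collapses the polynomial hierarchy [KL80]. The theorem also limits what any other representation can be shown to gain.

**Corollary 2.** *Consider a representation of connected preorders in which deciding $I\le J$ is in the polynomial hierarchy. If it does not translate into lexicographic orders in polynomial space, then* NP ⊄ NC¹/poly.

## 5 Related work

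The closest work is [Lib23], which proves the hierarchy extended here and suggests the pairwise representation. Other articles by Liberatore treat reductions between revision operators [Lib21], redundant revisions [Lib24], and the complexity of comparing models in mixed histories [Lib25]. The succinctness of preference languages is studied in [CLLM04, CEL06, FMM21]. To my knowledge, none of these decides whether comparing formulae translate into rankings. Lemma 7 and Theorem 2 are elementary. The contribution of this article is the opposite direction.

Blass and Gurevich [BG84] and Fortnow and Grochow [FG11] study an analogous question for equivalence relations: whether efficient recognition gives an efficient complete invariant. The obstacle here is different. The first part of Theorem 1 survives breaking all ties, and the identity is then a complete invariant.

The idea that the distance between two order-preserving codes leaks information comes from the attack of Boldyreva, Chenette, Lee and O'Neill on order-preserving encryption [BCLO09]. Later bounds on ciphertext length are in [CZ18, SS18]. Those results constrain codes that must hide their plaintexts. The keys considered here have no secrecy requirement, and the comparison must be transitive on all inputs. The conflicts between labels provide this transitivity. The set $\{1,2,4,8\}$ modulo $15$ is an example of a sum-full set [LNP21].

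Several other tools are borrowed. The link between interpolants and NP ∩ coNP is Mundici's [Mun84]; see [KWW25] for a survey. Lemma 5 follows the minimax and sampling argument of [GHR92, Fre95]. Storing solved instances as advice recalls Ko's circuits for selective sets [Ko83], and the last step in the proof of Theorem 6 is Selman's use of a selector for satisfiability [Sel79]. Hirsch and Volkovich [HV25] use approximate counting to find the minimum of an order given by a circuit. It is used here to give a key to every model.

## 6 Conclusions

Lexicographic histories are as compact as weighted formulae, and a comparing formula is never much larger than either. At bounded depth, it is sometimes superpolynomially smaller than every equivalent history. The same holds at unrestricted depth unless interpolants have polynomial size.

One gap remains. For the mere existence of short equivalent histories, polynomial-size interpolants are necessary and NP ⊆ NC¹/poly is sufficient. Neither condition is proved to be both. The characterization is exact when the history must also be computed in polynomial time with advice.

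The hard orders were built for the proof. It is open whether similar ones arise from common operations on beliefs, such as merging or revising by conditionals.

## A Proofs

**Lemma 1** (keys followed by a formula for the ties).

*Proof.* Let $C_{m+1}=D$ and

$$
C_i=(S_i\wedge\neg S_i')\vee\big((S_i\vee\neg S_i')\wedge C_{i+1}\big).
$$

The value $C_i(I,J)$ is true if only $I$ satisfies $S_i$, false if only $J$ does, and equal to $C_{i+1}(I,J)$ otherwise. Hence $\langle S;D\rangle=C_1$ has the stated meaning. Each step adds $4|S_i|$ leaves. Distributing the conjunction with $C_{i+1}$ over the disjuncts of $C_{i+1}$ at each step gives (1). ∎

**Lemma 2** (the labels).

*Proof.* A directed cycle of length at most three would give a sum of one, two or three numbers from $\{1,2,4,8\}$ that is a multiple of $15$. The sum lies between $1$ and $24$, so it would be $15$. But $15$ has four ones in binary, and a sum of at most three powers of two has at most three. No such cycle exists.

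In a set without conflicts, two distinct labels are therefore joined by exactly one arc. If $u\to w\to v$ in this set, then $u\ne v$ and $v\not\to u$, so $u\to v$. Thus $\to$ is a strict linear order on the set. None of $\pm1,\pm2,\pm4,\pm8$ is a multiple of $3$, so distinct labels that are congruent modulo $3$ conflict. The set has at most three elements.

Given $u\to v$, let $w=u+8(v-u)$. Modulo $15$, both $w-u$ and $v-w$ equal $8(v-u)$. Multiplication by $8$ maps $1,2,4,8$ to $8,1,2,4$. Hence $u\to w\to v$. ∎

**Lemma 3** ($C_F$ is a pairwise order).

*Proof.* Let two certified models of block $\bar a$ have labels $u$ and $v$. If these conflict, the first model contains a $1$-witness of $a_u$ and the second a $0$-witness of $a_u$, contrary to the hypothesis. By Lemma 2, the certified models of the block have at most three labels, linearly ordered by $\to$.

The value $D(I,J)$ is true if $J$ is uncertified, and false if $J$ is certified and $I$ is not. It compares the labels if both are certified. So $D$ defines a connected preorder on the block, with one class for each of those labels and possibly a last class of uncertified models.

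If $F$ is exclusive, this holds in every block. By Lemma 1, $C_F$ places the blocks one after another and orders each by $D$. It is a connected preorder. The formula $D$ contains a constant number of copies of $F_0$ and $F_1$, and $\bar X$ has at most $15n$ variables. The size is $O(n)$. ∎

**Lemma 4** (a test with a small advantage).

*Proof.* For a set $T$ of labels, let $\mu_T$ draw the components of $\bar a$ independently, from $\mu_1$ for the labels in $T$ and from $\mu_0$ for the others. The resulting tuple has support $T$.

For an arc $f=(p,q)$, let $g_f(\bar a)$ be the length of the longest common prefix of $K_p(\bar a)$ and $K_q(\bar a)$. Let $E(f,T)$ be its expectation under $\mu_T$, and let $E(f)=E(f,\{p,q\})$.

Choose an arc $e=(u,v)$ that maximizes $E(e)$. Lemma 2 gives a triangle $(u,w,v)$. Put $e_1=(u,w)$, $e_2=(w,v)$ and $T=\{u,w,v\}$. By maximality,

$$
E(e_1)+E(e_2)-2E(e)\le0. \tag{2}
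$$

On a tuple of support $T$, the keys satisfy $K_u<K_w<K_v$. The longest common prefix of $K_u$ and $K_v$ is then a prefix of $K_w$. The next bit is $0$ in $K_u$ and $1$ in $K_v$, so $K_w$ shares it with one of them. Therefore $g_{e_1}+g_{e_2}\ge2g_e+1$, and

$$
E(e_1,T)+E(e_2,T)-2E(e,T)\ge1. \tag{3}
$$

Subtract (2) from (3). The coefficients have absolute values summing to $4$, so some $f=(p,q)\in\{e,e_1,e_2\}$ satisfies

$$
|E(f,T)-E(f)|\ge 1/4 .
$$

Let $c$ be the third label of $T$. The distributions $\mu_T$ and $\mu_{\{p,q\}}$ differ only in component $c$. By averaging, the other components can be fixed so that

$$
\Big|\,\mathbb E_{a\sim\mu_1}\,g_f(\bar a[c:=a])-\mathbb E_{a\sim\mu_0}\,g_f(\bar a[c:=a])\,\Big|\ge 1/4 .
$$

The function $g_f$ is the sum, over $t=1,\dots,m$, of the indicators that the two keys agree on their first $t$ bits. For one of these indicators, the two expectations differ by at least $1/(4m)$. This indicator or its negation is the required test. ∎

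**Lemma 5** (a vote among tests).

*Proof.* Consider the finite zero-sum game in which one player picks a test $\tau$, the other picks $(a,a')\in A_0\times A_1$, and the first gains $\tau(a')-\tau(a)$. Against a mixed strategy of the second player, the expected gain depends only on its two marginals. By Lemma 4, some test gains at least $1/(4m)$.

The minimax theorem gives a distribution $\nu$ on tests such that $\pi(a)=\Pr_{\tau\sim\nu}[\tau(a)=1]$ satisfies

$$
\pi(a')-\pi(a)\ge\frac1{4m}\qquad\text{for all }a\in A_0,\ a'\in A_1 .
$$

Draw $r=32m^2(n+1)$ tests independently from $\nu$. Fix $a\in A$. By Hoeffding's inequality, the fraction of tests true on $a$ differs from $\pi(a)$ by at least $1/(8m)$ with probability at most

$$
2e^{-2r/(8m)^2}=2e^{-(n+1)}.
$$

Since $2^n\cdot2e^{-(n+1)}<1$, some list has error below $1/(8m)$ on all of $A$. Every element of $A_1$ then satisfies more tests of this list than every element of $A_0$. Let $\theta$ be the least number satisfied by an element of $A_1$. ∎

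**Lemma 6** (the tests of a lexicographic order).

*Proof.* Let $S=[S_1,\dots,S_m]$ be the order. Then $m\le s$. Fix a $b$-witness $y(a)$ for every $a\in A_b$. For $\bar a\in A^{15}$ and a label $v$, define the model $I_v(\bar a)$ as follows:

- its block is $\bar a$, and its label variables spell $v\in\{0,\dots,14\}$;
- $Y_c$ has value $y(a_c)$ if $c=v$ or $c$ conflicts with $v$;
- every other $Y_c$ is all false.

Let $K_v(\bar a)$ be the key of $I_v(\bar a)$ in $S$.

Suppose that the support of $\bar a$ consists of the labels of a triangle $(u,w,v)$. Every label that conflicts with one of these three lies outside the support. Hence $I_u(\bar a)$, $I_w(\bar a)$ and $I_v(\bar a)$ are certified. They are strictly increasing in $C_F$, and therefore in $S$. So $K$ is a key system.

Consider a test with parameters $\bar a,p,q,c,t$. The label $c$ differs from $p$ and does not conflict with it. Thus $I_p(\bar a[c:=a])$ does not use the witness $y(a)$. It gives $X_c$ the value $a$, and gives all other variables values that do not depend on $a$.

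Substitute these values in $S_i$ and rename $X_c$ to $X$. The result is a formula $P_i$ such that $P_i(a)$ is the value of $S_i$ in $I_p(\bar a[c:=a])$. Define $Q_i$ from $q$ in the same way. The test is

$$
\bigwedge_{i\le t}(P_i\vee\neg Q_i)\wedge(\neg P_i\vee Q_i)
$$

or its negation. Its size is at most $4s$ and its depth at most $h+2$. ∎

**Theorem 1** (histories and interpolants).

*Proof.* 1. Let $A_b$ be the set of assignments with a $b$-witness. If $A_0$ or $A_1$ is empty, a constant is an interpolant. Otherwise, Lemmas 5 and 6 give $r\le32s^2(n+1)$ formulae over $X$, each of size at most $4s$, and a threshold on them that is reached on $A_1$ and not on $A_0$. Substitute them into a formula for this threshold. The result is an interpolant of size $4s\cdot r^{O(1)}$.

2\. Let $H$ be an interpolant of size $k$. Call a label $u$ *live* in block $\bar a$ if $H(a_u)$ is true and $H(a_c)$ is false for all $c$ that conflict with $u$. The label of a certified model is live in its block. Two live labels cannot conflict. By Lemma 2, a block has at most three, linearly ordered by $\to$.

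For $j=0,1$, let $N_j$ say that at most $j$ live labels have an arc to the label of the model. This is a fixed Boolean function of the four label variables and the fifteen values $H(X_c)$, so it has a formula of size $O(k)$. Consider the lexicographic order

$$
[\bar X,\ V,\ V\wedge N_0,\ V\wedge N_1].
$$

It orders the blocks as $C_F$ does. Within a block, the key of a certified model ends in $000$, $010$ or $011$ according to whether its label is the first, second or third live one. The key of an uncertified model ends in $111$. The order is equivalent to $C_F$ and has size $O(n+k)$. ∎

**Lemma 7** (weighted orders).

*Proof.* Given $[S_1,\dots,S_m]$, give $S_i$ the weight $2^{m-i}$. The weight falsified by a model is its key.

Conversely, take formulae $G_1,\dots,G_r$ with weights of $l$ bits. The total falsified weight is a sum of $r$ numbers of $l$ bits, where each bit of the $i$-th number is either $\neg G_i$ or false. Every bit of this sum therefore has a formula of polynomial size. List the negations of these formulae, most significant first. The key of a model in this list is its total falsified weight. ∎

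**Theorem 2** (from lexicographic to pairwise orders).

*Proof.* Apply Lemma 1 with $D=\mathsf{true}$. The formula $\langle S;\mathsf{true}\rangle$ has size $4s+1$. Formula (1) has at most $s+1$ disjuncts, each of size $O(s)$. After nested conjunctions are merged, it has at most three layers of connectives above the formulae $S_i$. Both formulae are written in polynomial time. ∎

**Theorem 3** (the separation for unrestricted formulae).

*Proof.* Assume the translation exists. For an exclusive pair $F$ of size $n$, the order $C_F$ has size $O(n)$ by Lemma 3. It then has an equivalent lexicographic order of size polynomial in $n$. By Theorem 1, $F$ has an interpolant of polynomial size.

Let $L$ be in NP ∩ coNP or in P/poly. At each input length, both $L$ and its complement are accepted by nondeterministic circuits of polynomial size. Let $X$ be the input variables. Let $Y$ contain the guessed bits and one variable for each gate. Let $F_1$ say that the gates of the circuit for $L$ are correctly evaluated and that it accepts. Let $F_0$ say the same for the complement. The pair is exclusive and has polynomial size. Its interpolants compute $L$ at that length, so $L$ is in NC¹/poly.

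Explicit, level, natural and weighted orders translate into lexicographic orders in polynomial space, by [Lib23] and Lemma 7. Lexicographic orders translate into pairwise orders by Theorem 2. A translation in polynomial space from pairwise orders into any of these five kinds would give one into lexicographic orders, and with it the three consequences. ∎

**Corollary 1** (rankings computed by circuits).

*Proof.* Take $L$ in NP ∩ coNP but not in P/poly, and the pairs $F$ built from it in the previous proof. Suppose that $C_F$ has a ranking computed by a circuit of size $s$, outputs included. If $A_0$ or $A_1$ is empty, $L$ is constant at that length. Otherwise, let $K_v(\bar a)$ be the output of the circuit on $I_v(\bar a)$.

As in Lemma 6, this is a key system of length at most $s$. Each test compares the outputs of two copies of the circuit in which all inputs outside $X_c$ are fixed, so it has a circuit of size $O(s)$. Lemma 5 gives a circuit for $L$ of size polynomial in $s$ and the input length. Hence $s$ is not polynomially bounded. ∎

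**Theorem 4** (the separation at bounded depth).

*Proof.* The following theorem of Håstad [Hås14] is used. For every $d\ge2$ there is $c_d>0$ such that, for large $n$, every unbounded fan-in circuit of depth at most $d$ and size at most $\sigma$, with $\sigma\ge n$, agrees with the parity of $n$ variables on at most a fraction

$$
\tfrac12+2^{-c_d\,n/(\log\sigma)^{d-1}}
$$

of the inputs.

Let $X=\{x_1,\dots,x_n\}$ and $Y=\{y_1,\dots,y_n\}$. Let $F_b$ be a CNF of size $O(n)$ stating that $y_1=x_1$, that $y_i=y_{i-1}\oplus x_i$ for $i>1$, and that $y_n=b$. The assignments with a $b$-witness are those of parity $b$. The pair is exclusive.

Distributing each $\gamma_\lambda$ over the clauses of $V_{v(\lambda)}$ turns $V$ into a CNF of size $O(n)$. Write $C_F$ in the form (1). Its last disjunct is equivalent to

$$
(B_{15n}\wedge V\wedge R)\ \vee\bigvee_{\gamma\text{ clause of }V}(B_{15n}\wedge\neg\gamma').
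$$

Thus $C_F$ is equivalent to a disjunction $C_n$ of $O(n)$ CNFs of size $O(n)$. It has depth at most three and size $O(n^2)$.

Let an equivalent lexicographic order have size $s$ and depth at most $h$. There are at least $2^{15n}$ classes, so $s\ge15n$. Apply Lemmas 6 and 4 with $\mu_b$ uniform on the assignments of parity $b$. They give a formula of depth at most $h+2$, with fewer than $8s$ nodes, that agrees with parity on at least a fraction $\frac12+\frac1{8s}$ of the inputs. By Håstad's theorem,

$$
\frac1{8s}\le2^{-c_{h+2}\,n/(\log 8s)^{h+1}}.
$$

Hence $(\log 8s)^{h+2}\ge c_{h+2}\,n$, which is the claim. ∎

**Theorem 5** (depth two).

*Proof.* The order $C$ is a DNF of at most $s$ terms or a CNF of at most $s$ clauses. Let $P_1<\dots<P_l$ be representatives of its classes.

In a DNF, each pair $(P_i,P_i)$ satisfies a term. If $(P_i,P_i)$ and $(P_j,P_j)$ satisfy the same term and $i<j$, so does $(P_j,P_i)$. This contradicts $P_i<P_j$. Hence $l\le s$.

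In a CNF, each pair $(P_{i+1},P_i)$ falsifies a clause. If $(P_{i+1},P_i)$ and $(P_{j+1},P_j)$ falsify the same clause and $i<j$, so does $(P_{i+1},P_j)$. This contradicts $P_{i+1}\le P_j$. Hence $l\le s+1$.

In $[C(Z,P_1),\dots,C(Z,P_l)]$, the models of the $j$-th class have key $1^{j-1}0^{l-j+1}$. This lexicographic order is equivalent to $C$, and has the stated size and depth. ∎

**Theorem 6** (translations in polynomial time with advice).

*Proof. If.* Assume NP ⊆ NC¹/poly. Then the whole polynomial hierarchy is in NC¹/poly. To see this, note that the set of pairs $(G,x)$ such that the formula $G(x,y)$ is true for some $y$ is in NP. Fixing $G$ in the formulae for this set shows that NC¹/poly is closed under polynomially bounded existential quantification. It is also closed under complement.

Write $\#G$ for the number of models of $G$. By Stockmeyer's theorem [Sto85], a deterministic polynomial-time algorithm with a $\Sigma_2^p$ oracle computes a number $N(G)$ such that

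$$
\#G/1.1\le N(G)\le1.1\,\#G.
$$

Let $C$ be a pairwise order on $n\ge1$ variables, and let $I$ be a model. Start with $U=\mathsf{true}$ and perform $2n$ rounds. If $U$ is unsatisfiable, the round outputs $00$ and changes nothing. Otherwise, for each model $P$ of $U$ let

$$
U_P^-=U\wedge\neg C(P,Z),\qquad U_P^+=U\wedge\neg C(Z,P).
$$

These describe the models of $U$ strictly below and strictly above $P$. Choose the first $P$, in binary order, that minimizes $\max(N(U_P^-),N(U_P^+))$. Then:

- if $C(P,I)$ is false, output $00$ and replace $U$ by $U_P^-$;
- otherwise, if $C(I,P)$ is true, output $01$ and replace $U$ by $\mathsf{false}$;
- otherwise, output $11$ and replace $U$ by $U_P^+$.

The three cases are $I<P$, $I\equiv P$ and $P<I$. Let $\kappa(I)$ be the string of $4n$ output bits.

A median of the models of $U$ has at most half of them strictly on either side. Each side of the chosen $P$ therefore has at most $1.1^2\,\#U/2=0.605\,\#U$ models. Since $2^n\cdot0.605^{2n}<1$, the final $U$ is unsatisfiable. The model $I$ satisfies $U$ until $01$ is output, so some round outputs $01$.

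Equivalent models have identical runs. Suppose $I<J$. Their runs use the same $U$ and $P$ up to the first round in which their outputs differ. Such a round exists, since otherwise both would output $01$ against the same $P$. In that round the output of $I$ is smaller. So $\kappa$ is a ranking of $C$.

The procedure is defined for every formula $C$, and $U$ grows by at most $|C|$ per round. The model $P$ is found by binary search with a $\Sigma_3^p$ oracle. Hence the set of triples $(C,I,i)$ such that the $i$-th bit of $\kappa(I)$ is $0$ is in the polynomial hierarchy. It therefore has formulae of polynomial size, which serve as advice. Substituting the bits of $C$ and $i$ into them gives a formula $S_i$ over $Z$. The key of $I$ in $[S_1,\dots,S_{4n}]$ is $\kappa(I)$, so this order is equivalent to $C$. The substitutions take polynomial time.

*Only if.* A translation in polynomial time with advice is also in polynomial space. Theorem 3 then gives P/poly ⊆ NC¹/poly. It remains to prove NP ⊆ P/poly. The argument only uses the translation on orders with at most four classes, so it also proves the second claim of the theorem.

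Let $Y$ have $k$ variables. Let $X$ contain a variable $x_{b,\gamma}$ for each $b\in\{0,1\}$ and each clause $\gamma$ of at most three literals over $Y$, including the empty clause. An assignment to $X$ encodes a pair $(G_0,G_1)$ of sets of such clauses. Put

$$
F_b=\bigwedge_\gamma(\neg x_{b,\gamma}\vee\gamma).
$$

A $b$-witness is a model of $G_b$. The pair $F$ is not exclusive. Let $A_b$ be the set of assignments for which $G_b$ is satisfiable and $G_{1-b}$ is not. These two sets are disjoint and nonempty.

For $\bar a\in A^{15}$, let $D_{\bar a}$ be $D$ with both copies of the block variables replaced by $\bar a$. By Lemma 3, it is a pairwise order on the remaining variables, with at most four classes. The translation maps it to an equivalent lexicographic order $S_{\bar a}$. Pad all these orders with $\mathsf{true}$ to a common length $m$, polynomial in $k$.

Define $I_v(\bar a)$ as in Lemma 6, but omit the block variables. Let $K_v(\bar a)$ be its key in $S_{\bar a}$. As in that lemma, the three models of a triangle are certified when the triangle is the support of $\bar a$. So $K$ is a key system.

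In a test, the models $I_p(\bar a[c:=a])$ and $I_q(\bar a[c:=a])$ now do not depend on $a$ at all. The test is computed by writing $D_{\bar a[c:=a]}$, translating it, evaluating the result on these two fixed models and comparing the first $t$ bits. With the advice and the fixed data built in, this is a circuit whose size is bounded by one polynomial in $k$ for all tests. Lemma 5 gives a circuit $\chi$ of polynomial size that outputs $b$ on $A_b$.

Let $G$ be a 3CNF over $Y$. For each variable $y$ in turn, let $G_0$ and $G_1$ result from setting $y$ to false and to true in $G$, and replace $G$ by $G_{\chi(G_0,G_1)}$. If exactly one of the two is satisfiable, $\chi$ selects it. If both or neither are, the choice does not matter. Each step thus preserves satisfiability and unsatisfiability. The final formula has no variables and is evaluated directly. Hence 3SAT is in P/poly, and so is all of NP. ∎

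**Corollary 2** (other representations).

*Proof.* Assume NP ⊆ NC¹/poly. As shown above, the comparison problem of the representation then has formulae of polynomial size. Fixing the bits of a represented order in them leaves an equivalent pairwise order of polynomial size. Theorem 6 turns it into a lexicographic order of polynomial size. ∎
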